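# The projection-based reformulation of convex constraints has a penalty threshold under inexact evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galvan, Sciandrone and Lucidi replace the minimization of $f$ over a closed convex set $X\subseteq\mathbb R^n$ by that of $f(\pi(x))+\epsilon\,d_X(x)$, which has the same local and global minima for every weight $\epsilon>0$. We show that the weight nevertheless has a sharp threshold for solvers that see only inexact values of this function. Let $f$ be convex and $L$-Lipschitz, let a ball inside $X$ and a bound on the distance to a minimizer be known, and let the values have worst-case relative error $n^{-\beta}$ with $3/4<\beta<1$. If $\epsilon>L$, any fixed accuracy is reached with polynomially many evaluations. If $\epsilon<L$, by however little, every randomized solver needs $\exp(\Omega(n^{1-\beta}))$ evaluations, for an inner radius and an accuracy that depend only on $L$ and $\epsilon$. If $X$ may have empty interior, such a lower bound holds for linear objectives and all weights, even adaptive ones, while the classical exact penalty remains polynomial.

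**Keywords** Nonsmooth constrained optimization · Derivative-free · Oracle complexity · Exact penalty

## 1 Introduction

We consider the problem

$$\min f(x)\quad\text{s.t. }x\in X, \tag{1}$$

where $X\subseteq\mathbb R^n$ is closed and convex, and $f$ is convex and $L$-Lipschitz. We write $f^*$ for the optimal value, $\pi$ for the projection onto $X$, and $d_X$ for the distance to $X$.

The classical way to remove the constraint is to minimize

$$P_\epsilon(x)=f(x)+\epsilon\,d_X(x). \tag{2}$$

This penalty is exact for $\epsilon>L$ [3, Proposition 2.4.3] and can fail for $\epsilon<L$. The need to know such a threshold is the usual objection to exact penalty methods, including derivative-free ones [5]. Galvan, Sciandrone and Lucidi [6] proposed to minimize instead

$$F_\epsilon(x)=f(\pi(x))+\epsilon\,d_X(x). \tag{3}$$

They take $\epsilon=1$, prove that (1) and (3) have the same local and global minima, and hand (3) to an unconstrained derivative-free solver. Their argument works for every positive weight; see also Norkin [11]. In this sense (3) is parameter-free. In the experiments of [6], however, the weight strongly affects performance, and an adaptive rule is introduced for it.

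The theory in [6, 11] compares minima and stationary points. We ask whether a problem that is easy to solve stays easy after it has been rewritten as (3). We know of no earlier complexity lower bound for this question.

The natural benchmark is the minimization of a convex function from inexact values [2, 12, 13]. Risteski and Li [12] showed that, at fixed accuracy, the largest error compatible with polynomially many evaluations is $n^{-1/2}$, up to logarithmic factors. Lower bounds for convex functions therefore give no superpolynomial obstruction at errors $n^{-\beta}$ with $\beta>1/2$.

In this work the solver sees only values of $F_\epsilon$, with worst-case relative error $\delta$. We fix the accuracy and a bound on the distance to a minimizer, and prove the following.

- If $\epsilon<L$, then $\exp(\Omega(\delta n))$ evaluations are necessary, even when the solver knows a ball inside $X$. Here $\delta$, the radius of the ball and the accuracy must be below constants that depend only on $L$ and $\epsilon$. The bound is superpolynomial as soon as $\delta\gg n^{-1}\log n$.
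- If $\epsilon>L$ and a ball of fixed radius inside $X$ is known, polynomially many evaluations suffice for $\delta\le n^{-3/4}/\log n$.
- If only a feasible point is known and $X$ may have empty interior, then $\exp(\Omega(\delta n))$ evaluations are necessary for linear $f$ and accuracy below $L/2$, however the weights are chosen.

So the threshold $\epsilon=L$, which (3) removes from the comparison of minima, reappears in the number of evaluations. Our lower bounds use the familiar device of hiding a direction by concentration of measure, as in [7, 12, 13]. The new ingredient is a convex problem in which the objective and the distance term cancel each other's first-order dependence on that direction.

Section 2 fixes the model and Sect. 3 constructs the hard problems. Section 4 proves both sides of the threshold. Section 5 treats other formulations and adaptive weights, and Sect. 6 lists what remains open.

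## 2 Preliminary background

**Definition 1** (Problem class) For $0\le r\le1$, the class $\mathcal P(n,L,r)$ consists of the problems (1) such that

- $f$ is convex and $L$-Lipschitz on $\mathbb R^n$, with $|f(0)|\le L$;
- $X$ is closed and convex and contains the closed ball $B(0,r)$;
- some minimizer lies in $B(0,1)$.

The case $r=0$ means that the origin is only known to be feasible. As in [6], $X$ may be unbounded.

**Definition 2** (Oracle and solver) A *$\delta$-oracle* for a function $F$ is a Borel function $\hat F$ with $|\hat F(y)-F(y)|\le\delta|F(y)|$ for all $y$. A *solver* is a possibly randomized algorithm that knows $n,L,r,\epsilon,\delta,\eta$, calls the oracle at adaptively chosen points of $\mathbb R^n$, and returns a point $\hat y$. It *$\eta$-solves* the problem if $f(\pi(\hat y))\le f^*+\eta$.

Dividing $f$, $L$, $\eta$ and $\epsilon$ by the same number changes nothing. When the weight is fixed we may therefore assume $\epsilon=1$, and we then write $F=F_1$.

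We use two standard estimates, from [1, Lemma 2.2] and [4, Lemma 2.2].

**Theorem 1** *Let $w$ be uniform on the unit sphere of $\mathbb R^m$. For $0\le\tau<1$ and $1\le k<m$,*

$$\Pr(|w_1|>\tau)\le2e^{-m\tau^2/2},\qquad \Pr\Big(\sum_{i\le k}w_i^2\ge \frac{4k}{m}\Big)\le e^{-k/2}.$$

The lower bounds rest on the following standard argument.

**Lemma 1** *Consider a random problem and a fixed Borel function $\Psi$. Call $y$ neutral if*

$$|\Psi(y)-F_\epsilon(y)|\le\delta|F_\epsilon(y)|\quad\text{and}\quad f(\pi(y))>f^*+\eta.$$

*Suppose that each fixed $y$ is neutral with probability at least $1-q$. Then, for every solver making at most $N$ calls, there are a realization of the problem and a $\delta$-oracle for which the solver succeeds with probability at most $(N+1)q$.*

*Proof* Let the oracle return $\Psi$ at neutral points and $F_\epsilon$ elsewhere. Fix the random choices of the solver and run it on $\Psi$. Its calls and its output are at most $N+1$ points that do not depend on the problem. With probability at least $1-(N+1)q$ they are all neutral. In that case the actual run is identical and fails. Averaging over the random choices of the solver gives the claim. □

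The same proof applies when calls or answers carry additional data, provided that the answers at neutral points do not depend on the problem.

## 3 A family of hard problems

We take a feasible cone whose boundary is tilted towards a hidden direction. The objective increases across the boundary at exactly the rate at which the distance increases outside. The solver then sees neither the boundary nor its tilt.

Let $\epsilon=1$, $n\ge3$ and $0<a\le1/4$, and put

$$A=\sqrt{1+a^2},\qquad b=\sqrt{1-a^2}.$$

Let $w\in\mathbb R^{n-1}$ be a unit vector. For $y=(s,v)\in\mathbb R\times\mathbb R^{n-1}$ set

$$t=\langle w,v\rangle,\qquad z=v-tw,\qquad\rho=\|z\|.$$

We also write $y=(s,z,t)$. In the $(s,\rho)$-plane we use the orthonormal coordinates

$$\ell=b\rho-as,\qquad m=bs+a\rho,$$

so that $\rho=b\ell+am$. Define

$$h=\max\big\{\langle\nu,(s,z)\rangle:\ \nu\in\mathbb R\times w^\perp,\ \|\nu\|=1,\ \nu_1\le-a\big\}. \tag{4}$$

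This function is convex and 1-Lipschitz. Maximizing $\nu_1s+(1-\nu_1^2)^{1/2}\rho$ over $-1\le\nu_1\le-a$ gives

$$h=\ell\ \text{ if }m\ge0,\qquad h=\sqrt{s^2+\rho^2}\ \text{ if }m<0.$$

The problem associated with $w$ is

$$X=\{y:\ h\le at\},\qquad f=\max\Big\{A\ell+3am,\ \ Ah+a(h-at),\ \ -\frac{a^3}{16}\Big\}. \tag{5}$$

Its first piece can be written as

$$A\ell+3am=\beta_1s+\beta_2\rho,\qquad \beta_1=a(3b-A)\ge a,\qquad\beta_2=Ab+3a^2\ge1. \tag{6}$$

We first check that the problem is well scaled in every dimension.

**Lemma 2** *After the origin is moved to $x_0=(1/2,0,0)$, problem (5) belongs to $\mathcal P(n,1+2a,a/3)$. Its optimal value is $-a^3/16$.*

*Proof* By (6), the first piece of $f$ is convex, with Lipschitz constant $\sqrt{A^2+9a^2}\le1+2a$. The second piece is $(A+a)h-a^2t$. It is convex, with Lipschitz constant at most $A+a+a^2\le1+2a$. Since $f(0)=0$, we have $|f(x_0)|\le1+2a$.

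The convex function $h-at$ is $A$-Lipschitz and equals $-a/2$ at $x_0$. Hence $B(x_0,a/3)\subseteq X$.

At $x^*=(-a^2/16,0,1/4)$ we have $h=a^2/16\le at$, so $x^*$ is feasible. The first piece of $f$ is at most $-a^3/16$ there, and the second is at most $-a^2/8$. Thus $x^*$ is a minimizer. Finally, $\|x^*-x_0\|\le1$. □

The point $x_0$ does not depend on $w$, so we can keep the original coordinates. Define

$$\Phi(s,\rho)=\max\{A\ell+3am,\ Ah\}=Ah+3a\max\{m,0\}.$$

The two expressions agree because $h\ge\ell$, with equality when $m\ge0$. The function $\Phi$ is $3/2$-Lipschitz, and

$$\Phi(s,\rho)\ge\rho. \tag{7}$$

Indeed, if $m<0$ then $h\ge\rho$. If $m\ge0$ and $\ell\ge0$, then $\Phi\ge b\ell+am=\rho$. If $\ell<0$, then $s>0$ and (6) applies.

The next lemma contains the cancellation: on a cone around the hyperplane $t=0$, the reformulated objective does not depend on $t$.

**Lemma 3** *If $|t|\le a\rho$, then $F(y)=\Phi(s,\rho)$ and $f(\pi(y))\ge0$.*

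*Proof* Suppose first that $y\in X$. If $m<0$, then $h>0$ and $at\le a^2\rho\le a^2h<h$, which is impossible. So $m\ge0$, and the first piece of $f$ equals $\Phi\ge0$. The second piece is at most $Ah\le\Phi$. Hence $F(y)=f(y)=\Phi(s,\rho)\ge0$.

Now let $y\notin X$ and put $k=(h-at)/A^2>0$. We claim that there is a maximizer $\nu$ in (4) such that replacing $(s,z)$ by $(s,z)-k\nu$ lowers $h$ by $k$ and leaves $\max\{m,0\}$ unchanged.

If $m<0$, take $\nu=(s,z)/h$. Since $k\le(h+a^2\rho)/A^2\le h$, the new point is a nonnegative multiple of $(s,z)$, and the claim follows.

If $m\ge0$, then $\rho>0$, since otherwise $t=0$, $s\ge0$ and $y\in X$. Take $\nu=(-a,bz/\rho)$. From $bh=\rho-am\le\rho$ we get

$$bk\le(\rho+a^2\rho)/A^2=\rho.$$

So $(s,\rho)$ becomes $(s+ak,\rho-bk)$. This preserves $m$ and lowers $\ell$ by $k$, which proves the claim.

Let $x=y-k(\nu,-a)$. By the claim and the choice of $k$, both $h-at$ and the linear function $\langle(\nu,-a),\cdot\rangle$ vanish at $x$. By (4), this linear function is nonpositive on $X$. Therefore $x=\pi(y)$ and $d_X(y)=Ak$.

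At $x$ the second piece of $f$ equals $Ah$. So $f(x)$ is the value of $\Phi$ at $x$, which is nonnegative by (7). By the claim, this value is $\Phi(s,\rho)-Ak$. Adding $d_X(y)$ gives $F(y)=\Phi(s,\rho)$. □

On this cone, $F$ depends on $w$ only through $\rho=(\|v\|^2-t^2)^{1/2}$. This dependence is of second order in $t$, which is why errors near $1/n$ can conceal it.

## 4 Complexity of the reformulation

### 4.1 Weights below the Lipschitz constant

**Theorem 2** *Let $0<\epsilon<L$ and $a=\min\{1/4,(L-\epsilon)/(2\epsilon)\}$. Suppose that*

$$n\ge3,\qquad r\le a/3,\qquad\eta<\epsilon a^3/16,\qquad0<\delta\le a^2/4.$$

*For every solver making at most $N$ calls, there are a problem in $\mathcal P(n,L,r)$ and a $\delta$-oracle for $F_\epsilon$ such that the solver $\eta$-solves the problem with probability at most*

$$2(N+1)\,e^{-\delta(n-1)/2}.$$

*Proof* Scale so that $\epsilon=1$, and take problem (5) with $w$ uniformly distributed. By Lemma 2, its translate belongs to the class. Put

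$$\Psi(s,v)=\Phi(s,\|v\|).$$

This function does not depend on $w$.

Suppose that $|t|\le\sqrt\delta\,\|v\|$. Then $\rho\ge\sqrt{1-\delta}\,\|v\|$, so $|t|\le a\rho$ and Lemma 3 applies. Since $\delta\le1/64$,

$$0\le\|v\|-\rho\le\big((1-\delta)^{-1/2}-1\big)\rho\le\tfrac23\delta\rho. \tag{8}$$

By (7) and the Lipschitz bound for $\Phi$,

$$|\Psi(y)-F(y)|\le\delta\rho\le\delta F(y).$$

Moreover $f(\pi(y))\ge0>f^*+\eta$, so $y$ is neutral. By Theorem 1, the condition on $t$ fails with probability at most $2e^{-\delta(n-1)/2}$. Lemma 1 completes the proof. □

The hard sets are cones. If the calls and the output of the solver stay in $B(0,R)$ with $R\ge1$, we may replace $X$ by the compact set $X\cap B(0,R)$. Indeed, $0\in X$ implies that $\pi$ maps $B(0,R)$ into itself.

Approximate derivatives do not remove the obstruction.

**Proposition 1** *Theorem 2 remains true if the oracle at $y$ also returns a vector within $2\epsilon\sqrt\delta$ of a Clarke subgradient of $F_\epsilon$ at some point of $B(y,\delta\|y\|)$. Under the same conditions on $\epsilon,n,r,\eta$, a deterministic solver that receives exact values and exact Clarke subgradients, chosen by the oracle, needs at least $n-2$ calls.*

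*Proof* Let $\epsilon=1$ and use the coordinates of Sect. 3. At $y=(s,v)$ put

$$(p_1,p_2)=\begin{cases}(\beta_1,\beta_2)&\text{if }bs+a\|v\|\ge0,\\ A\,(s,\|v\|)/\|y\|&\text{otherwise.}\end{cases}$$

Whenever $|t|\le\sqrt\delta\|v\|$, the oracle returns $\Psi(y)$ and $(p_1,p_2v/\|v\|)$, where $v/\|v\|$ is read as $0$ if $v=0$. These answers do not depend on $w$. Elsewhere the oracle answers exactly.

Suppose that $v\ne0$, and let $y^+=(s,\|v\|z/\rho,t)$. By (8), $\|y^+-y\|\le\delta\|v\|$, and the translation in Lemma 2 does not change $v$. By Lemma 3, $F$ agrees near $y^+$ with the convex function $\Phi(s,\|z\|)$. So $(p_1,p_2z/\rho)$ is a subgradient of $F$ at $y^+$. Its distance from the returned vector is at most $\frac32|t|/\rho\le2\sqrt\delta$.

Suppose that $v=0$, and let $e\perp w$ be a unit vector. The returned vector is the mean of the limits of $\nabla F(s,\pm\alpha e,0)$ as $\alpha\downarrow0$, so it is a Clarke subgradient. The first statement now follows as in Theorem 2.

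For the second statement, run the solver on the answers above. If it makes at most $n-3$ calls, choose $w$ orthogonal to the $v$-components of all its calls and of its output. Then $t=0$ at all these points, every answer is exact, and the solver fails. □

For comparison, apply the projected subgradient method to (1) over $X\cap B(0,1)$, with the same errors in the subgradients of $f$. Its usual analysis gives accuracy $O(L(N^{-1/2}+\sqrt\delta))$ in every dimension. For a small fixed $\delta$, passing to (3) thus turns a dimension-free problem into an exponentially hard one.

### 4.2 Weights above the Lipschitz constant

When $\epsilon>L$, the slope of $F_\epsilon$ is at most $L$ inside $X$ and at least $\epsilon$ outside. We use this gap to locate the boundary, and then minimize a convex extension of $f$. The difficulty is that inexact values reveal only averaged gradients, which can be short near a corner of $X$.

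Below, $\xi$ is a standard Gaussian vector in $\mathbb R^n$. Asymptotic notation refers to $n\to\infty$, with constants that may depend on the fixed parameters but not on the problem. We begin with a version of the Gaussian smoothing method [10].

**Lemma 4** *Fix $M\ge1$ and $0<\omega\le1$. Let $H$ be convex and $M$-Lipschitz, with $|H(0)|\le M$. Suppose that, for every $x\in B(0,1)$ and*

$$Y=x+\omega\xi/\sqrt n, \tag{9}$$

*we can compute an estimate $\hat H$ with*

$$|\hat H-H(Y)|\le M(1+\|Y\|)Z,\qquad0\le Z\le1,\qquad \mathbb EZ=O(n^{-1/2}/\log n),$$

*uniformly in $x$. Then one can make $n^3$ such estimates and select one of their points $Y$ uniformly at random, so that*

$$\mathbb EH(Y)\le\min_{B(0,1)}H+M\omega+o(1).$$

*Proof* The function $\bar H(x)=\mathbb EH(Y)$ is convex and at most $H(x)+M\omega$. Its gradient is $(\sqrt n/\omega)\,\mathbb E[H(Y)\xi]$. Put $g=(\sqrt n/\omega)\hat H\xi$. Then $\mathbb E\|g\|^2=O(n^2)$.

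For a unit vector $e$, the inequalities $\|\xi\|\le3\sqrt n$ and $|\langle\xi,e\rangle|\le2\sqrt{\log n}$ hold except with probability $O(n^{-2})$. Using Cauchy–Schwarz on the exceptional event gives

$$\mathbb E\big[(1+\|Y\|)Z\,|\langle\xi,e\rangle|\big]\le10\sqrt{\log n}\;\mathbb EZ+O(1/n)=o(n^{-1/2}).$$

Hence $\|\mathbb Eg-\nabla\bar H(x)\|=o(1)$.

Start at $x_1=0$, and let $x_{j+1}$ be the projection of $x_j-n^{-5/2}g_j$ onto $B(0,1)$. For $x^*\in B(0,1)$, expanding $\|x_{j+1}-x^*\|^2$ and summing gives

$$\frac1{n^3}\sum_{j=1}^{n^3}\mathbb E\bar H(x_j)-\bar H(x^*)\le\frac1{2\sqrt n}+O(n^{-1/2})+o(1).$$

The claim follows. □

For the rest of this section let $\epsilon=1$, $L<1$ and $r>0$. Then $F$ is 2-Lipschitz and $|F(y)|\le1+2\|y\|$. Put

$$\theta=1-L,\qquad\sigma=\frac{40}{\theta}\,\frac{n^{-3/4}}{\log n},\qquad G(y)=\mathbb E\nabla F(y+\sigma\xi)=\frac1\sigma\mathbb E[F(y+\sigma\xi)\xi].$$

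For $s\ge0$, let $\gamma_s$ be the gauge of $X+B(0,s)$. It is sublinear and $1/r$-Lipschitz. We measure its curvature at scale $\sigma$ by

$$\kappa_s(y)=\mathbb E\gamma_s(y+\sigma\xi)-\gamma_s(y)+\frac{\sigma+n\sigma^2}{r}.$$

By convexity, $\kappa_s\ge\sigma$.

**Lemma 5** *Let $\|y\|\le1$.*

*(a) If $1-\gamma_0(y)\ge8\kappa_0(y)/\theta$, then $\|G(y)\|\le1-3\theta/4$.*

*(b) If $s-\sigma\le d_X(y)\le s$ and $s>1024\,\kappa_s(y)/\theta^2$, then $\|G(y)\|>1-\theta/4$.*

*Proof* Write $y'=y+\sigma\xi$ and $\Delta=\gamma_s(y')-\gamma_s(y)$. By the subgradient inequality, the negative part of $\Delta$ has mean at most $\sigma/r$. The positive part satisfies $\Delta_+\le\sigma\|\xi\|/r$. Therefore

$$\mathbb E\big[(1+\sigma\|\xi\|)\Delta_+\big]\le\kappa_s(y). \tag{10}$$

(a) By (10) with $s=0$ and Markov's inequality, $y'$ lies in the interior of $X$ except with probability at most $\theta/8$. Thus $\|G(y)\|\le L+2\theta/8=1-3\theta/4$.

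(b) Let $d=d_X(y)$, so that $d\ge s/2>0$. Put $u=(y-\pi(y))/d$. Define $u'$ in the same way at $y'$ if $y'\notin X$, and put $u'=-u$ otherwise.

Outside $X$, the projection is constant along the normal ray, so $\langle\nabla F(y'),u'\rangle=1$ wherever the gradient exists. In both cases, almost surely,

$$\langle\nabla F(y'),u\rangle\ge1-2\|u-u'\|. \tag{11}$$

The point $y'/\max\{1,\gamma_s(y')\}$ belongs to $X+B(0,s)$. Since $\gamma_s(y)\le1$, it is within $\|y'\|\Delta_+$ of $y'$. By (10),

$$\mathbb Ed_X(y')\le s+\kappa_s(y)\le d+\sigma+\kappa_s(y).$$

The inequality $\langle u,\pi(y')-\pi(y)\rangle\le0$ gives

$$d+\sigma\langle u,\xi\rangle\le d_X(y')\langle u,u'\rangle=d_X(y')\big(1-\tfrac12\|u-u'\|^2\big).$$

Taking expectations,

$$\tfrac12\,\mathbb E\big[d_X(y')\|u-u'\|^2\big]\le\sigma+\kappa_s(y).$$

We also have $d_X(y')\ge d-\sigma|\langle u,\xi\rangle|$ and $\|u-u'\|^2\le4$. Hence

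$$\frac d2\,\mathbb E\|u-u'\|^2\le3\sigma+\kappa_s(y)\le4\kappa_s(y).$$

It follows that $\mathbb E\|u-u'\|\le4\sqrt{\kappa_s(y)/s}<\theta/8$. Now (11) gives $\langle G(y),u\rangle>1-\theta/4$. □

We next locate the boundary along a random ray. The idea that a convex function is nearly affine near a random point is also used in [9] to turn membership into separation.

**Lemma 6** *Let $\delta\le n^{-3/4}/\log n$, let $Y$ be as in (9), and put*

$$e=Y/\|Y\|,\qquad\alpha^*=\max\{\alpha\in[0,1]:\ \alpha e\in X\}.$$

*With $O(n^6)$ calls to a $\delta$-oracle for $F$, one can compute $\hat\alpha\in[r,1]$ such that*

$$\mathbb E|\hat\alpha-\alpha^*|=O(n^{-1/2}/\log n).$$

*Proof* Consider the grid $\alpha=r,r+\sigma,r+2\sigma,\dots$ in $[r,1]$. At each point $y=\alpha e$, estimate $G(y)$ by averaging $n^5$ independent samples of $\hat F(y+\sigma\xi)\xi/\sigma$. Flag $\alpha$ if the norm of the estimate exceeds $1-\theta/2$. Let $\hat\alpha$ be the first flagged value, or $1$ if there is none.

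For large $n$, Cauchy–Schwarz bounds the bias of each estimate by $5\delta/\sigma\le\theta/8$. Each sample has second moment $O(n/\sigma^2)$. By Chebyshev's inequality and a union bound, the following event has probability $1-O(1/n)$: all estimates are within $\theta/4$ of $G$, and $\|Y\|\le4$. We work on this event.

By sublinearity, $\kappa_s(\alpha e)$ is nonincreasing in $\alpha\ge0$. So at every grid point

$$\kappa_s(\alpha e)\le K_s:=\kappa_s(rY/4).$$

Fix $\tau\in(0,1)$. If $\hat\alpha<\alpha^*-\tau$, then $\hat\alpha$ is flagged and

$$1-\gamma_0(\hat\alpha e)\ge1-\hat\alpha/\alpha^*>\tau.$$

Lemma 5(a) then forces $K_0>\theta\tau/8$.

If $\hat\alpha>\alpha^*+\tau$, then $\alpha^*<1$ and $\gamma_0(\alpha^*e)=1$. Since $\gamma_0$ is $1/r$-Lipschitz, $d_X((\alpha^*+\tau)e)\ge r\tau$. The distance to $X$ is nondecreasing and 1-Lipschitz along the ray. Hence some grid point before $\hat\alpha$ has distance in $[r\tau-\sigma,r\tau]$. It is not flagged, so Lemma 5(b) forces $K_{r\tau}\ge\theta^2r\tau/1024$.

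It remains to bound the unconditional mean of $K_s$. The vector $rY/4$ has the form $c+\sigma_1\xi$, with $\sigma_1=r\omega/(4\sqrt n)$. Adding an independent Gaussian vector of scale $\sigma$ changes the scale to $\sigma_2=(\sigma_1^2+\sigma^2)^{1/2}$. Thus, uniformly in $s$,

$$\begin{aligned}\mathbb EK_s&=\mathbb E\gamma_s(c+\sigma_2\xi)-\mathbb E\gamma_s(c+\sigma_1\xi)+\frac{\sigma+n\sigma^2}r\\&\le\frac{\sqrt n}{r}\,\frac{\sigma^2}{2\sigma_1}+\frac{\sigma+n\sigma^2}r=O(n\sigma^2).\end{aligned}$$

By Markov's inequality,

$$\Pr(|\hat\alpha-\alpha^*|>\tau)=O(n\sigma^2/\tau+1/n).$$

Integrating over $1/n\le\tau\le1$ gives $\mathbb E|\hat\alpha-\alpha^*|=O(n\sigma^2\log n+1/n)$, which is the claim. □

**Theorem 3** *Fix $\epsilon>L>0$, $0<r\le1$ and $\eta>0$. For all sufficiently large $n$ and all $\delta\le n^{-3/4}/\log n$, there is a solver that $\eta$-solves every problem in $\mathcal P(n,L,r)$ with probability at least $3/4$, using $O(n^9)$ calls to any $\delta$-oracle for $F_\epsilon$.*

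*Proof* Scale so that $\epsilon=1$. We use the perspective extension known from bandit convex optimization [8]:

$$\Gamma(y)=\max\{1,\|y\|,\gamma_0(y)\},\qquad H(y)=\Gamma(y)\big(f(y/\Gamma(y))+4\big)-4.$$

The function $(y,\lambda)\mapsto\lambda(f(y/\lambda)+4)$ is jointly convex and 1-Lipschitz in $y$. Since $|f|\le2$ on the unit ball, its slopes in $\lambda$ lie in $[1,7]$ when $\lambda\ge\max\{1,\|y\|\}$. As $\Gamma$ is convex, $H$ is convex and $8/r$-Lipschitz. Moreover,

$$H(y)\ge f(y/\Gamma(y)),\qquad\min_{B(0,1)}H=f^*.$$

Given $Y$, compute $\hat\alpha$ by Lemma 6 and set

$$\hat\Gamma=\max\{1,\|Y\|/\hat\alpha\},\qquad\hat x=Y/\hat\Gamma,\qquad\hat H=\hat\Gamma\big(\hat F(\hat x)+4\big)-4.$$

Let $Z=\max\{|\hat\alpha-\alpha^*|,\delta\}$ and $\bar x=Y/\Gamma(Y)\in X$. Since $\Gamma(Y)=\max\{1,\|Y\|/\alpha^*\}$, we have

$$\|\hat x-\bar x\|\le Z,\qquad|\hat\Gamma-\Gamma(Y)|\le\|Y\|Z/r^2,\qquad|\hat F(\hat x)-f(\bar x)|\le5Z.$$

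So Lemma 4 applies with $M=11/r^2$. Take $\omega=\min\{1,\eta/(5M)\}$, and return the point $\hat x$ that belongs to the selected $Y$. Then

$$f(\pi(\hat x))\le f(\bar x)+Z\le H(Y)+Z.$$

The nonnegative variable $f(\pi(\hat x))-f^*$ therefore has mean at most $\eta/5+o(1)$. Markov's inequality completes the proof. □

Theorems 2 and 3 together determine the threshold.

**Corollary 1** *Let $\delta=n^{-\beta}$ with $3/4<\beta<1$, and fix positive $\epsilon\ne L$. The following are equivalent.*

*(i) For all fixed $0<r\le1$ and $\eta>0$, and all large $n$, some solver $\eta$-solves every problem in $\mathcal P(n,L,r)$ with probability at least $3/4$, using polynomially many calls to any $\delta$-oracle for $F_\epsilon$.*

*(ii) $\epsilon>L$.*

*If $\epsilon<L$ and $r,\eta$ are as in Theorem 2, then $\exp(\Omega(n^{1-\beta}))$ calls are necessary.*

## 5 Comparison with other formulations

### 5.1 The exact penalty and explicit constraints

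The errors in Corollary 1 are too small to make the constrained problem itself difficult.

**Proposition 2** *Fix positive $L,\epsilon,\eta$ and let $\delta\le n^{-1/2}/\log n$. For large $n$, a solver can $\eta$-solve every problem with probability at least $3/4$, using $n^3$ calls, in each of the following settings.*

*(a) The class is $\mathcal P(n,L,0)$, $\epsilon\ge L$, and the solver has a $\delta$-oracle for $P_\epsilon$.*

*(b) The class is $\mathcal P(n,L,r)$ with fixed $r>0$, the weight is arbitrary, and the solver has a $\delta$-oracle for $F_\epsilon$ and can also test membership in $X$.*

*Proof* (a) Apply Lemma 4 to the convex function $H=P_\epsilon$, with $Z=\delta$ and small $\omega$. Since $f(\pi(Y))\le P_\epsilon(Y)$ and $\min_{B(0,1)}P_\epsilon=f^*$, Markov's inequality gives the claim.

(b) Scale so that $L\le1$. Bisection with $O(\log n)$ membership tests gives $\hat\alpha\in[r,\alpha^*]$ within $1/n$ of $\alpha^*$. The points $\hat x$ in the proof of Theorem 3 are then feasible, so $F_\epsilon(\hat x)=f(\hat x)$, and that proof applies. □

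By part (b), the difficulty in Corollary 1 comes from merging the objective and the constraint into a single number.

### 5.2 Adaptive weights

The best solver in [6] changes the weight during the run. We now allow each call to specify both a point $y$ and a weight $\epsilon>0$. The next result shows that Theorem 3 needs its inner ball, and that no rule for the weights can replace it.

**Theorem 4** *Let $0<\delta\le1/2$ and $\eta<L/2$. Consider a solver that makes at most $N$ calls and chooses the weight at each call. There are a problem in $\mathcal P(n,L,0)$ with linear objective, and $\delta$-oracles for its functions $F_\epsilon$, such that the solver $\eta$-solves the problem with probability at most*

$$6(N+1)\,e^{-\delta n/128}.$$

*Proof* Let $k=\lfloor\delta n/4\rfloor$. If $k<3$, the bound exceeds one. Otherwise, let $U:\mathbb R^k\to\mathbb R^n$ be a uniformly random linear isometry, and write

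$$U^Ty=(z,t,t')\in\mathbb R^{k-2}\times\mathbb R\times\mathbb R.$$

Put

$$X=U\{(z,t,t'):\ \|z\|\le t-t',\ 0\le t'\le1/2\},\qquad f(y)=-Lt'.$$

This problem belongs to $\mathcal P(n,L,0)$, and its optimal value $-L/2$ is attained at $U(0,1/2,1/2)$. In the coordinates of $\mathbb R^k$, the feasible set is the sum of the cone $C=\{\|z\|\le t,\ t'=0\}$ and the segment from $0$ to $(0,1/2,1/2)$.

Fix $y\ne0$ and suppose that

$$z\ne0,\qquad\max\{|t|,|t'|\}\le\|z\|/3,\qquad\|U^Ty\|^2\le\delta\|y\|^2. \tag{12}$$

Let $x=\frac12(\|z\|+t)(z/\|z\|,1,0)$, the projection of $U^Ty$ onto $C$. The residual $U^Ty-x$ is orthogonal to $x$ and has nonpositive inner product with every point of $C$. Its inner product with $(0,1,1)$ is

$$t'-\tfrac12(\|z\|-t)\le0.$$

Hence $\pi(y)=Ux$. In particular, $f(\pi(y))=0$ and $F_\epsilon(y)=\epsilon\,d_X(y)$ for every $\epsilon$.

Since $X$ contains the origin and lies in the range of $U$,

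$$\sqrt{1-\delta}\,\|y\|\le d_X(y)\le\|y\|.$$

As $(1-\delta)^{-1/2}\le1+\delta$, the answer $\epsilon\|y\|$ has relative error at most $\delta$. So $y$ is neutral for all weights at once. The same is true of $y=0$.

By Theorem 1, the last condition in (12) fails with probability at most $e^{-k/2}$. The direction of $U^Ty$ is uniform in $\mathbb R^k$. The first two conditions hold whenever $U^Ty\ne0$ and $|t|,|t'|\le\|U^Ty\|/4$, and this fails with probability at most $4e^{-k/32}$. The total is at most $6e^{-\delta n/128}$. The proof of Lemma 1, with answers $\epsilon\|y\|$, gives the result. □

For $\delta=n^{-\beta}$ with $1/2<\beta<1$, Proposition 2(a) and Theorem 4 separate the two formulations on the same problems and with the same weight $\epsilon\ge L$. The exact penalty needs at most $n^3$ evaluations, while (3) needs $\exp(\Omega(n^{1-\beta}))$.

## 6 Conclusion

Reformulation (3) preserves local and global minima for every weight. This guarantee cannot be extended to efficient solvability from inexact values, even for convex problems. With a known inner ball and relative errors $n^{-\beta}$, $3/4<\beta<1$, the transition occurs exactly at the classical threshold $\epsilon=L$. For feasible sets that may have empty interior, no choice of weights suffices.

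Our superpolynomial bounds use worst-case errors, and they apply to solvers that see only the reformulated function. We have not settled (1) whether polynomially many *exact* values suffice when $\epsilon<L$, (2) the boundary case $\epsilon=L$, and (3) whether the exponent $3/4$ in Theorem 3 can be lowered to $1/2$.

## References

1. Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry, MSRI Publications 31, pp. 1–58. Cambridge University Press (1997)
2. Belloni, A., Liang, T., Narayanan, H., Rakhlin, A.: Escaping the local minima via simulated annealing: optimization of approximately convex functions. In: Conference on Learning Theory (2015)
3. Clarke, F.H.: Optimization and Nonsmooth Analysis. SIAM (1990)
4. Dasgupta, S., Gupta, A.: An elementary proof of a theorem of Johnson and Lindenstrauss. Random Struct. Algorithms **22**(1), 60–65 (2003)
5. Fasano, G., Liuzzi, G., Lucidi, S., Rinaldi, F.: A linesearch-based derivative-free approach for nonsmooth constrained optimization. SIAM J. Optim. **24**(3), 959–992 (2014)
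6. Galvan, G., Sciandrone, M., Lucidi, S.: A parameter-free unconstrained reformulation for nonsmooth problems with convex constraints. Comput. Optim. Appl. **80**, 33–53 (2021)
7. Kornowski, G., Shamir, O.: Oracle complexity in nonsmooth nonconvex optimization. J. Mach. Learn. Res. **23** (2022)
8. Lattimore, T.: Bandit convex optimisation. arXiv:2402.06535 (2024)
9. Lee, Y.T., Sidford, A., Vempala, S.S.: Efficient convex optimization with membership oracles. In: Conference on Learning Theory (2018)
10. Nesterov, Y., Spokoiny, V.: Random gradient-free minimization of convex functions. Found. Comput. Math. **17**(2), 527–566 (2017)
11. Norkin, V.: The exact projective penalty method for constrained optimization. arXiv:2312.02094 (2023)
12. Risteski, A., Li, Y.: Algorithms and matching lower bounds for approximately-convex optimization. In: Advances in Neural Information Processing Systems 29 (2016)
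13. Singer, Y., Vondrák, J.: Information-theoretic lower bounds for convex optimization with erroneous oracles. In: Advances in Neural Information Processing Systems 28 (2015)
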